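# Non-orthogonal joint diagonalization without spurious local minima for weakly correlated source profiles, and its application to blind source separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of least-squares non-orthogonal joint diagonalization for real N×N matrices and an arbitrary invertible mixing matrix. We assume that the correlation matrix of the source profiles is within a small constant of the identity in spectral norm. The constant does not depend on N. For exact data, every second-order critical point of the off-diagonal criterion with unit determinant is then a separating matrix. For a regularized criterion, every local minimum separates all sources approximately when the noise, measured in source coordinates, has spectral norm at most a small multiple of $N^{-1/2}$. This order is optimal. Under the same assumptions, a hybrid trust region method with exact Hessians reaches such a separator from any invertible starting matrix in polynomially many iterations. The assumptions hold with high probability for Gaussian profiles with O(N) matrices at a sufficiently large constant signal-to-noise ratio. After an explicit recombination, they also hold for all exact data with linearly independent profiles.

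**Keywords:** Non-orthogonal joint diagonalization; Spurious local minima; Hybrid trust region method; Blind source separation

## 1. Introduction

Joint diagonalization (JD) is a basic tool of blind source separation (BSS). Orthogonal JD requires a whitening step whose errors persist in the result. Non-orthogonal JD avoids this step by searching over all invertible matrices. Its usual cost is the off-diagonal energy, with degenerate solutions excluded by a unit determinant [2,3] or a log-determinant penalty [4].

Zeng and Feng [1] minimize such a least-squares cost by a hybrid trust region method (HTRM). They argue that the sources are separated if the cost tends to zero. Convergence theory for descent methods, however, only gives stationary points (see also [5]), and sensitivity analysis [6] only describes a neighbourhood of the solution. The missing step is to show that the method cannot stop at a minimum which leaves the sources mixed. He and Kressner [7], who analyse a randomized eigenvalue method instead, note that no existing optimization method for this problem is guaranteed to reach a global minimum.

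The closest results on local minima require orthogonal mixing. Ge, Huang, Jin and Yuan [8] treat an off-diagonal cost for orthogonal tensor decomposition on a product of spheres. Jin [9] proves that the local maxima of the entrywise $\ell_4$ norm on the orthogonal group are signed permutations.

We supply the missing step for arbitrary invertible mixing, when the source profiles are weakly correlated in the dimension-free sense of (7) below.

- For exact data, the unit-determinant criterion has no spurious local minimum (Theorem 1).
- For a regularized criterion, all local minima separate approximately up to a noise level of order $N^{-1/2}$ (Theorem 2). That order cannot be improved (Theorem 3).
- For this criterion and noise level, an HTRM with exact Hessians finds such a separator from any start. Its iteration bound depends only polylogarithmically on the conditioning of the mixture (Theorem 4).

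As in [9], one step of the proof tests the Hessian at a largest entry. That test loses its margin when all entries are small. There we average the second variation over a family of directions, in the spirit of Lawson and Simons [10]. Further arguments deal with the non-compact search space and with very flat saddles whose rows are almost separated.

Section 2 states the problem and gives the gradient and Hessian. Section 3 determines the local minima. Section 4 treats the algorithm, Section 5 applies the results to BSS, and Section 6 concludes.

## 2. Non-orthogonal joint diagonalization problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\circ$ denotes entrywise products and powers. Diag and Off retain the diagonal and off-diagonal parts of a matrix.

Consider real matrices
$$M_k=\tilde A(D_k+E_k)\tilde A^T,\qquad k=1,\dots,K, \tag{1}$$
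where $\tilde A\in\mathbb R^{N\times N}$ is invertible, $D_k$ is diagonal and $E_k$ is symmetric. The *profile* of source $a$ is $d_a=((D_k)_{aa})_k\in\mathbb R^K$. We assume $d_a\ne0$ and scale the columns of $\tilde A$ so that $|d_a|=1$. Put
$$G=(\langle d_a,d_b\rangle)_{a,b},\qquad \|E\|=\max_{|x|=|y|=1}\Big(\sum_k(x^TE_ky)^2\Big)^{1/2}.$$

For invertible $A$, let $C=A\tilde A$ and $Y_k=AM_kA^T$. We call $A$ *separating* if $C$ is a permutation matrix times a diagonal matrix. The costs in [1] are
$$F(A,\{\Lambda_k\})=\sum_k\|Y_k-\Lambda_k\|_F^2,\qquad \hat F(A)=\sum_k\|\mathrm{Off}\,Y_k\|_F^2,$$
with $\Lambda_k$ diagonal. Both can be made small by shrinking the variables, so a normalization is needed. For $0<\theta\le1$, define
$$J_\theta(A)=\hat F(A)+(1-\theta)\sum_k\|\mathrm{Diag}\,Y_k\|_F^2-4\log|\det A|. \tag{2}$$
The first two terms are the minimum over $\{\Lambda_k\}$ of $F+\frac{1-\theta}{\theta}\sum_k\|\Lambda_k\|_F^2$. The case $\theta=1$ is the criterion of Li and Zhang [4]. Any other positive weight on the logarithm amounts to rescaling $A$.

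Let $\mathcal LZ=Z-\theta\,\mathrm{Diag}\,Z$. Expanding (2) gives
$$J_\theta((I+X)A)=J_\theta(A)+4\langle\nabla,X\rangle+2\mathcal H(X)+O(\|X\|_F^3),$$
where
$$\nabla=R-\theta\Xi-I,\qquad R=\sum_kY_k^2,\qquad \Xi=\sum_k(\mathrm{Diag}\,Y_k)Y_k, \tag{3}$$
$$\mathcal H(X)=\sum_k\Big[\tfrac12\langle\dot Y_k,\mathcal L\dot Y_k\rangle+\langle(\mathcal LY_k)X,XY_k\rangle\Big]+\operatorname{tr}X^2,\qquad \dot Y_k=XY_k+Y_kX^T. \tag{4}$$

We call $A$ *δ-stable* if $\|\nabla\|_F\le\delta$ and $\mathcal H(X)\ge-\delta\|X\|_F^2$ for all $X$. Every local minimizer is 0-stable.

Let $c_i$ be the rows and $c^a$ the columns of $C$. Put
$$B=C^{-T},\quad S=C^TC,\quad \sigma_a=S_{aa},\quad \Sigma=\mathrm{Diag}\,S,\quad \bar\sigma=\tfrac1N\textstyle\sum_a\sigma_a.$$
We regard $J_\theta$ as a function of $C$ and drop the constant $4\log|\det\tilde A|$. A superscript 0 refers to the *reference problem* $G=I$, $E=0$. For that problem,
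$$J^0=\sum_a\Big(\sigma_a^2-\theta\sum_iC_{ia}^4\Big)-4\log|\det C|,\qquad R^0=C\Sigma C^T,\qquad \Xi^0=C^{\circ3}C^T, \tag{5}$$
and, with $\dot C=XC$,
$$\mathcal H^0(X)=\sum_b\Big[2\langle c^b,\dot c^b\rangle^2+\sum_j(\sigma_b-3\theta C_{jb}^2)\dot C_{jb}^2\Big]+\operatorname{tr}\big((B^T\dot C)^2\big). \tag{6}$$

## 3. Local minima of the cost function

For each $\theta\in(0,1]$ there is a constant $\varepsilon_\theta>0$, depending only on $\theta$, for which Theorems 1 and 2 hold under the assumption
$$\|G-I\|\le\varepsilon_\theta,\qquad \sqrt N\,\|E\|\le\nu\le\varepsilon_\theta. \tag{7}$$

**Theorem 1.** *Let $E=0$ and $\|G-I\|\le\varepsilon_1$. Every point satisfying the first- and second-order necessary conditions for minimizing $\hat F$ on $\{|\det A|=1\}$ is separating. In particular, every local minimum is global.*

**Theorem 2.** *Let $0<\theta<1$ and assume (7).*

*(a) If $A$ is $(\nu/N)$-stable for $J_\theta$, then after a permutation of its rows,*
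$$\sum_{b\ne a}(C_{ab}^2+C_{ba}^2)\le L_\theta\,\nu^{2/3}\,C_{aa}^2\qquad\text{for every }a, \tag{8}$$
*where $L_\theta$ depends only on $\theta$.*

*(b) If also $\nu\le\varepsilon_\theta N^{-3/2}$, there is exactly one 0-stable point up to the order and signs of the rows. It is the global minimizer, and its Hessian is positive definite.*

In the proofs, $\varepsilon=\varepsilon_\theta$ is sufficiently small and $\delta=\nu/N$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\theta$. The symbol $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in $N$, $K$, the data and the point. Matrix errors are in spectral norm. In Lemmas 2–5, **$A$ is δ-stable, and $\nu=0$ if $\theta=1$.**

We use two standard facts: $\|U\circ V\|\le\|U\|\|V\|$, and $\|U\|$ is at most the largest absolute row or column sum of $U$.

### 3.1. Uniform bounds

An orthogonal change of coordinates in $\mathbb R^K$ leaves $J_\theta$, $G$ and $\|E\|$ unchanged. We may therefore assume $d_a=G^{1/2}e_a\in\mathbb R^N\subset\mathbb R^K$. The bilinear map $\mathcal M(x,y)=(x^T(D_k+E_k)y)_k$ then satisfies
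$$|\mathcal M(x,y)-x\circ y|\le\varepsilon\big(|x\circ y|+N^{-1/2}|x||y|\big). \tag{9}$$
Put $y_{ij}=\mathcal M(c_i,c_j)$ and $q_i=y_{ii}$, so that $\Xi_{ij}=\langle q_i,y_{ij}\rangle$. By (9),
$$\sum_j|\mathcal M(x,c_j)-x\circ c_j|^2\le2\varepsilon^2(x^T\Sigma x+\bar\sigma|x|^2). \tag{10}$$
Define the symmetric matrix $Q$ by $x^TQx=\sum_j|\mathcal M(x,c_j)|^2$. Then $R=CQC^T$. For every $C$, (10) gives
$$\tfrac13\Sigma-2\varepsilon^2\bar\sigma I\preceq Q\preceq3\Sigma+4\varepsilon^2\bar\sigma I,\qquad \tfrac14\sum_a\sigma_a^2\le\operatorname{tr}R\le4\sum_a\sigma_a^2. \tag{11}$$

For a family $Z=(Z_k)$ of symmetric matrices, let $[Z]=\|\sum_kZ_k^2\|^{1/2}$. This is the spectral norm of the stacked matrix, and
$$[\mathrm{Diag}\,Z]\le[Z],\qquad \Big\|\sum_kZ_kZ_k'\Big\|\le[Z][Z'],\qquad \sum_k\|XZ_k\|_F^2\le[Z]^2\|X\|_F^2. \tag{12}$$

**Lemma 1.** *If $\|C\|=O(1)$, then $R-R^0$ and $\Xi-\Xi^0$ are $O(\varepsilon)$, and $|\mathcal H(X)-\mathcal H^0(X)|=O(\varepsilon)\|X\|_F^2$. If we compare instead with the noise-free problem having the same profiles, the errors are $O(\nu)$.*

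**Proof.** We have $[Y^0]=O(1)$. Applying (10) to $x=C^Tw$ with $|w|=1$ gives $[Y-Y^0]=O(\varepsilon)$. Similarly, $[(CE_kC^T)_k]=O(\nu)$. Now apply (12) to (3) and (4). ∎

**Lemma 2.** *We have $\|C\|=O(1)$ and $\|C^{-1}\|=O(1)$. Moreover,*
$$B=C\Sigma-\theta C^{\circ3}+O(\varepsilon). \tag{13}$$

**Proof.** We first bound $q=\max_i|q_i|$. The diagonal of (3) gives
$$\Big|\sum_{j\ne i}|y_{ij}|^2+(1-\theta)|q_i|^2-1\Big|\le\delta. \tag{14}$$
Thus $q=O(1)$ when $\theta<1$.

Let $\theta=1$ and suppose $q\ge8$. Put $Z_k=\mathrm{Off}\,Y_k$. Stationarity gives $\sum Z_k^2=I-\sum Z_k\,\mathrm{Diag}\,Y_k$. Hence $[Z]^2\le1+q[Z]$, and $[Z]\le2q$.

Choose $i$ with $|q_i|=q$. By (14),
$$(1-\varepsilon)\sum_aC_{ia}^2(\sigma_a-C_{ia}^2)\le1,$$
while $q\le(1+\varepsilon)|c_i|^2$. So some column has the form $c^a=C_{ia}e_i+v$, with $v_i=0$ and $|v|^2\le2/q$.

As a function of this column $c$, the cost $\hat F$ is a constant plus $\|\mathrm{Off}\,cc^T\|_F^2+2c^TWc$, where
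$$W=\sum_{b\ne a}G_{ab}\,\mathrm{Off}(c^bc^{bT})=\sum_kz_kZ_k,\qquad z=G^{-1/2}(G-I)e_a.$$
Since $|z|\le2\varepsilon$, we have $\|W\|\le4\varepsilon q$. Along $c(t)=e^{-t}C_{ia}e_i+e^tv$,
$$J_1=\text{const}+fe^{4t}+ge^{2t}-4\log|\cosh t+m\sinh t|$$
for some real $m$, where $0\le f\le|v|^4\le1/16$ and $|g|\le16\varepsilon$. Stationarity gives $m=f+g/2$. The second derivative at zero is then $16f+4g-4(1-m^2)<0$, a contradiction. Thus $q=O(1)$ in all cases.

For a unit vector $w$, put $\rho^2=w^TRw$. Then $|w^T\Xi w|\le q\rho$, so $|\rho^2-1|\le q\rho+\delta$. Hence $R\asymp I$, or equivalently $S\asymp Q^{-1}$, in the positive semidefinite order.

By (11), $\bar\sigma=O(1)$. Also $\sigma_aQ_{aa}\gtrsim(Q^{-1})_{aa}Q_{aa}\ge1$, so (11) gives $\sigma_a\gtrsim1$. A further use of (11) yields $Q\asymp\Sigma$, and therefore $S\asymp\Sigma^{-1}$. Comparing diagonals gives $\sigma_a\asymp1$, and then $S\asymp I$. Equation (13) follows from (3), (5) and Lemma 1. ∎

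### 3.2. Columns are peaked or flat

Put $\eta=\varepsilon^{1/3}$ and $p_{ia}=C_{ia}^2/\sigma_a$. Call column $a$ *peaked* if some $p_{ia}\ge1-\eta$, and call that entry its peak.

**Lemma 3.** *Every entry that is not a peak has square $O(\eta)$. In a row containing a peak, the squares of the other entries sum to $O(\eta)$. If $\theta=1$, there are no peaks.*

**Proof.** Put $s_a=\sum_ip_{ia}^2$ and $P_{ia}=\sigma_a^2p_{ia}(1-\theta p_{ia})\ge0$. By (13), $C_{ia}B_{ia}=P_{ia}+O(\varepsilon)$. The identities $CB^T=B^TC=I$ give
$$\sigma_a^2(1-\theta s_a)=1+O(\varepsilon),\qquad \sum_bP_{ib}=1+O(\varepsilon), \tag{15}$$
$$\sigma_aS_{ab}=\theta\sum_jC_{ja}^3C_{jb}+O(\varepsilon)\qquad(b\ne a). \tag{16}$$
In particular $1-\theta s_a\gtrsim1$, which excludes peaks when $\theta=1$. When $\theta<1$, a peak has $P_{ia}=1+O(\eta)$, and $P_{ib}\gtrsim C_{ib}^2$ for all $b$. The statement about rows then follows from (15).

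Let $p=p_{ia}$ be the largest value in the unpeaked columns, if there are any. We are done if $p<\eta$ or if row $i$ contains a peak. Otherwise $\eta\le p\le1-\eta$, and $p$ is largest in both its row and its column.

Write $s=s_a=p^2+(1-p)\bar p$, where $0\le\bar p\le s\le p$, and set
$$\pi=\frac{(1-p)(1-\theta\bar p)}{1-\theta s}\ge1-p.$$
By (15), both $1-P_{ia}$ and $\sum_{b\ne a}P_{ib}$ equal $\pi+O(\varepsilon)$. For $0\le\beta\le1$, consider the direction
$$\dot c^a=\sqrt{\sigma_a}\,(e_i-B_{ia}c^a),\qquad \dot c^b=-\beta C_{ib}c^a/\sqrt{\sigma_a}\quad(b\ne a).$$
It has $\|X\|_F=O(1)$. We evaluate the three parts of (6).

*The trace term* equals $-2\beta\sum_{b\ne a}B_{ib}C_{ib}=-2\beta\pi+O(\varepsilon)$.

*Column $a$.* The bilinear form of this column in (6) pairs $c^a$ with a vector $u$ to give $3\langle Be_a,u\rangle+O(\varepsilon)|u|$, by (13). Up to $O(\varepsilon)$, its contribution is therefore
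$$\sigma_a^2\big(1+(2-3\theta)p\big)-3\sigma_aB_{ia}^2.$$
By (13) and (15), this equals $\pi\alpha+O(\varepsilon)$, where
$$\alpha=\frac{3(1-\theta p)}{1-\theta s}-\frac2{1-\theta\bar p}.$$
Moreover,
$$1-\alpha=\frac{3\theta(1-p)(p-\bar p)}{1-\theta s}+\frac{2\theta\bar p}{1-\theta\bar p}\ge\theta p\min\{3(1-p),2\}. \tag{17}$$

*The other columns.* Put $m_b=\sum_jp_{ja}p_{jb}\ge p\,p_{ib}$. By (16) and the Cauchy–Schwarz inequality, $S_{ab}^2\le\theta^2s\,\sigma_a\sigma_bm_b+O(\varepsilon)$. These columns contribute $\beta^2\chi$, where
$$\chi=\sum_{b\ne a}\frac{C_{ib}^2}{\sigma_a}\big[2S_{ab}^2+\sigma_a\sigma_b(1-3\theta m_b)\big]\le\sum_{b\ne a}\sigma_b^2p_{ib}\big[1-\theta(3-2p)p\,p_{ib}\big]+O(\varepsilon).$$

If $p\ge1/2$, then $(3-2p)p\ge1$, so $\chi\le\pi+O(\varepsilon)$. With $\beta=1$, (17) gives
$$\mathcal H^0(X)\le-3\theta\pi p(1-p)+O(\varepsilon).$$
If $p<1/2$, then $p_{ib}\le p$ gives $\chi\le\pi/(1-\theta p)+O(\varepsilon)$. With $\beta=1-\theta p$,
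$$\mathcal H^0(X)\le-\tfrac12\theta\pi p+O(\varepsilon).$$
In both cases $\mathcal H(X)\le-\theta\eta^2/4+O(\varepsilon)$. Since $\eta^2=\varepsilon^{2/3}$, this contradicts stability. ∎

### 3.3. Flat columns are unstable

**Lemma 4.** *Every column is peaked.*

**Proof.** Peaks lie in distinct rows. Permute the rows and change their signs so that the peaks are positive diagonal entries, with index set $\mathcal P$. Suppose that the complement $\mathcal F$ has size $n\ge1$, and put $V=C_{\mathcal F\mathcal F}$.

*Step 1: $V$ is almost orthogonal.* Let $C_*$ be the diagonal matrix containing only the peaks. The absolute row and column sums of $C^{\circ3}-C_*^3$ are $O(\sqrt\eta)$. Hence $\Xi=C_*^3C^T+o(1)$.

By (3), $\|\Xi-\Xi^T\|_F=O(\delta)$. The rows of $C_*^3C^T$ indexed by $\mathcal F$ vanish, so $C_{\mathcal F\mathcal P}=o(1)$. By (15), $\sigma_a=1+o(1)$ on $\mathcal F$. The $\mathcal F\mathcal F$ block of (3) now gives $VV^T=I+o(1)$. Since $V$ is square, also $V^TV=I+o(1)$.

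For $i\in\mathcal F$, put $r_i=\sum_{a=1}^NC_{ia}^4$, and let $r=\sum_{i\in\mathcal F}r_i$. Then
$$\frac1{2n}\le r_i=O(\eta),\qquad r\ge\tfrac12,\qquad |q_i-c_i^{\circ2}|=O(\varepsilon)\sqrt{r_i}. \tag{18}$$

*Step 2: peaked columns contribute little to $r_i$.* For $a\in\mathcal P$ we have $q_a=C_{aa}^2e_a+O(\eta)$. Put $\lambda=|c_a\circ c_i|+N^{-1/2}$. By (9),
$$\Xi_{ai}=C_{aa}^3C_{ia}+O(\eta\lambda),\qquad |\Xi_{ia}|\le|q_i||y_{ia}|=O(\sqrt\eta\,\lambda).$$
These two entries differ by $O(\delta)$. Thus $C_{ia}^2=O(\eta)(|c_a\circ c_i|^2+1/N)$. The vector $(|c_a\circ c_i|^2)_a=C^{\circ2}c_i^{\circ2}$ has norm $O(\sqrt{r_i})$. Therefore
$$\sum_{a\in\mathcal P}C_{ia}^4=O(\eta^2)(r_i+1/N)=o(1)\,r_i. \tag{19}$$

*Step 3: an inequality for rotations.* For any $i$ and $w$, with $x=C^Tw$, stability implies
$$2|\mathcal M(x,c_i)-w_iq_i|^2+\langle q_i,\mathcal M(x,x)\rangle+\sum_jw_j^2\langle q_i,q_j\rangle\le(|q_i|^2+O(\delta))|w|^2+w^T\Xi w. \tag{20}$$
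The derivation is in Appendix A. Take $i\in\mathcal F$ and $w$ supported on $\mathcal F$. By (18), $\delta=O(\varepsilon r_i)$, and $\langle q_i,q_j\rangle\ge-L\varepsilon(r_i+r_j)$ on $\mathcal F$ for a constant $L$. Define
$$\Theta=\tfrac12(\Xi+\Xi^T)_{\mathcal F\mathcal F}+L\varepsilon\,\mathrm{diag}(r_j).$$
Then $\operatorname{tr}\Theta=(1+o(1))r$, and
$$2|\mathcal M(x,c_i)-w_iq_i|^2+\langle q_i,\mathcal M(x,x)\rangle\le(1+o(1))r_i|w|^2+w^T\Theta w. \tag{21}$$

We claim that $\Theta$ has nuclear norm $O(r)$. Choose $i$ with $r_i\le r/n$, and put $U=\sum_k(q_i)_kY_k$. By (7) and Lemma 2, $\|U\|_F=O(|q_i|)=O(\sqrt{r_i})$. By (21), $\Theta\succeq U_{\mathcal F\mathcal F}-2r_iI$. The negative eigenvalues of $\Theta$ thus have total modulus at most
$$\sqrt n\,\|U\|_F+2nr_i=O(\sqrt r+r)=O(r).$$
Together with the trace, this proves the claim.

*Step 4: averaging.* For each $i\in\mathcal F$, take $w=V\zeta$, where $\zeta_a=V_{ia}\xi_a$ and the $\xi_a$ are independent standard Gaussians. Then
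$$\mathbb E|w|^2=1+o(1),\qquad \mathbb Ew_i^2\le r_i,\qquad \sum_{i\in\mathcal F}\mathbb E\,ww^T=V\,\mathrm{Diag}(V^TV)\,V^T=I+o(1).$$
By the nuclear norm bound, the expected right sides of (21) sum to $(2+o(1))r$.

For the left sides, write $x=\Pi\zeta$, where $\Pi=(C_{\mathcal F,\cdot})^TV$. We have $\|\Pi\|=O(1)$, $\Pi_{aa}=1+o(1)$ for $a\in\mathcal F$, and $\mathbb Ex_b^2=\sum_a\Pi_{ba}^2V_{ia}^2$. Hence
$$\mathbb E|x^{\circ2}|^2=3\sum_b(\mathbb Ex_b^2)^2=O(r_i).$$
The number $t_i=\mathbb E|x\circ c_i|^2=\mathbb E\langle c_i^{\circ2},x^{\circ2}\rangle$ is therefore $O(r_i)$. By (19),
$$t_i\ge\sum_{a\in\mathcal F}\Pi_{aa}^2C_{ia}^4\ge(1-o(1))r_i.$$
Equations (9) and (18) give
$$\mathbb E|\mathcal M(x,c_i)-w_iq_i-x\circ c_i|^2=O(\varepsilon^2r_i+r_i^2),\qquad \mathbb E\langle q_i,\mathcal M(x,x)\rangle=t_i+O(\varepsilon r_i).$$
So the expected left side of (21) is $3t_i+o(1)r_i$. Summing over $i$ yields $(3-o(1))r\le(2+o(1))r$, a contradiction. ∎

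**Proof of Theorem 1.** Lemmas 3 and 4 show that $J_1$ has no 0-stable point. Suppose that $A$ satisfies the stated conditions and $\hat F(A)>0$. For $t>0$ and $|\det A'|=1$,
$$J_1(tA')=t^4\hat F(A')-4N\log t.$$
Thus $tA$ is 0-stable when $t^4=N/\hat F(A)$, which is impossible. Hence $\hat F(A)=0$. Since $G$ is invertible, $c_i\circ c_j=0$ for all $i\ne j$. The $N$ nonzero rows of $C$ have disjoint supports, so $A$ is separating. ∎

### 3.4. The remaining interference

Let $\theta<1$ and $\tau=(1-\theta)^{-1/4}>1$. We now know that $C_{aa}=\tau+o(1)$ for every $a$. The off-diagonal part of each row and column has squared norm $O(\eta)$.

This does not yet place $C$ near $\tau I$ in spectral norm. A reflection in a vector with equal entries has the same property when $N$ is large. A fourth-order argument deals with such points.

**Lemma 5.** *For every $a$, $\sum_{b\ne a}(C_{ab}^2+C_{ba}^2)=O(\nu^{2/3})$.*

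**Proof.** Take $a=1$ and write
$$C=\begin{pmatrix}\gamma&u^T\\ v&C'\end{pmatrix},\qquad B=\begin{pmatrix}\beta&\hat u^T\\ \hat v&*\end{pmatrix},\qquad \ell=\tfrac12(|u|^2+|v|^2)=O(\eta).$$
We may assume $\ell>\nu$, so that $\nu=o(\sqrt\ell)$. The second comparison in Lemma 1 gives
$$B=C(G\circ S)-\theta(C^{\circ2}G)\circ C+O(\nu).$$
Here $G\circ S=\tau^2I+o(1)$, and the off-diagonal part of its first row has norm $O(\varepsilon\sqrt\ell)$. The off-diagonal entries of $C^{\circ2}G$ are $o(1)$. Consequently
$$\beta=\tau^{-1}+o(1),\qquad \hat u=\tau^2u+o(\sqrt\ell),\qquad \hat v=\tau^2v+o(\sqrt\ell).$$
The identities $\beta v+C'\hat u=0$ and $\beta u+C'^T\hat v=0$ become
$$\tau^3C'u=-v+o(\sqrt\ell),\qquad \tau^3C'^Tv=-u+o(\sqrt\ell).$$

Computing $v^TC'u$ in both ways shows that $|u|^2$ and $|v|^2$ equal $\ell+o(\ell)$. Taking coordinates shows that $\tau^4u_j+v_j$ and $\tau^4v_j+u_j$ are $o(\sqrt\ell)$. Since $\tau>1$, we obtain $\max_j|u_j|=o(\sqrt\ell)$. Also $\det C'=\beta\det C\ne0$, and
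$$h:=u^TC'^{-1}v=-\langle u,\hat u\rangle/\beta=-\tau^3\ell+o(\ell).$$

Put $m=1/(2-\theta)$ and $\mu=m/\tau$. Consider the curve
$$C(z)=\begin{pmatrix}\gamma-z\mu\ell&\sqrt{1+z}\,u^T\\ \sqrt{1+z}\,v&C'+z\mu\,vu^T\end{pmatrix}.$$
Up to $o(\ell^2)$, the terms of $J^0(C(z))$ have the following coefficients of $z^2$.

- The term $\sigma_1^2$ contributes $[(1-2m)^2+2m^2]\ell^2$.
- The term $-\theta C_{11}^4$ contributes $-6\theta m^2\ell^2$. The other terms $-\theta C_{ia}^4$ contribute nonpositive amounts.
- For $b\ne1$, the linear coefficient of $\sigma_b$ is $u_b(u_b+2\mu(C'^Tv)_b)$, and its quadratic coefficient is $\mu^2u_b^2|v|^2$. The squares of the linear coefficients sum to $o(\ell^2)$. So $\sum_{b\ne1}\sigma_b^2$ contributes $2m^2\ell^2$.
- We have $\det C(z)/\det C'=(\gamma-z\mu\ell)(1+z\mu h)-(1+z)h$. Its three coefficients are $\tau+o(1)$, $o(\ell)$ and $(\tau m^2+o(1))\ell^2$. So the logarithm contributes $-4m^2\ell^2$.

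Since $1-2m=-\theta m$, the total is at most
$$\big(m^2(\theta^2-6\theta)+o(1)\big)\ell^2\le-\theta\ell^2. \tag{22}$$

The noise-free cost with profile matrix $G$ is $J^0+\Psi$, where
$$\Psi(C)=\sum_{a\ne b}G_{ab}\Big(S_{ab}^2-\theta\sum_iC_{ia}^2C_{ib}^2\Big).$$
This quartic is invariant under sign changes of rows and columns. Hence $\Psi(C(z))$ is a polynomial in $z$ of degree at most four. The Euclidean gradient of $\Psi$ is
$$4C((G-I)\circ S)-4\theta\big(C^{\circ2}(G-I)\big)\circ C,$$
which is $O(\varepsilon)$ whenever $\|C\|=O(1)$.

For $0\le z\le1/\ell$, the matrix $C(z)-C$ has rank at most three and norm $O(1)$. Thus $\Psi(C(z))-\Psi(C)=O(\varepsilon)$ on this interval. By equivalence of norms on polynomials of degree at most four, its coefficient of $z^2$ is $O(\varepsilon\ell^2)$. With (22), the coefficient of $z^2$ in $J^0+\Psi$ is at most $-\theta\ell^2/2$.

On the other hand, $C(z)C^{-1}=I+zX_1+z^2X_2+\cdots$, where $X_1$ and $X_2$ have rank at most three and norm $O(\sqrt\ell)$. Stability and the second comparison in Lemma 1 bound the same coefficient below by $-O(\nu\sqrt\ell)$. Hence $\ell^{3/2}=O(\nu)$. ∎

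**Proof of Theorem 2.** Part (a) is Lemma 5, since $C_{aa}\asymp1$.

For (b), Lemma 5 gives $\|\mathrm{Off}\,C\|_F^2=O(N\nu^{2/3})=o(1)$. After ordering and signing the rows, every 0-stable point therefore lies in a spectral-norm ball of radius $o(1)$ about $\tau I$. By (6) and Lemma 1, throughout that ball,
$$\mathcal H(X)\ge(\tau^2-\tau^{-2})\|\mathrm{Off}\,\dot C\|_F^2+4\tau^{-2}\|\mathrm{Diag}\,\dot C\|_F^2-o(1)\|\dot C\|_F^2.$$
So $J_\theta$ is strongly convex there and has at most one stationary point.

Hadamard's inequality gives $4\log|\det C|\le\sum_a\log\sigma_a^2$. With (11), this yields
$$J_\theta\ge\tfrac{1-\theta}2\operatorname{tr}R-O(N). \tag{23}$$
On a sublevel set, $C$ is therefore bounded and $|\det C|$ is bounded away from zero. A global minimizer exists, and it is 0-stable. ∎

### 3.5. The order of the noise bound is optimal

**Theorem 3.** *Let $N\ge4$ be a power of two, $0<\theta\le1$ and $\omega>\sqrt{2/N}$. There are data with $K=2N$, $G=I$ and $\|E\|=\omega$ for which $J_\theta$ has a strict local minimum where all entries of $C$ have the same modulus.*

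**Proof.** Let $H$ be an orthogonal matrix with entries $\pm N^{-1/2}$ and rows $h_k$. For $k\le N$, put $D_k=e_ke_k^T$ and $E_{N+k}=\omega h_kh_k^T$. Set all other $D_k$ and $E_k$ to zero. Then $G=I$ and $\|E\|=\omega$.

If $\Phi$ is the polynomial part of $J^0$, then $J_\theta=\Phi(C)+\omega^2\Phi(CH^T)-4\log|\det C|$. By (5), $C=tH$ is stationary when
$$t^4\big(1-\theta/N+\omega^2(1-\theta)\big)=1.$$
Apply (6) to both copies of $\Phi$, and use $\operatorname{tr}X^2\ge\|\mathrm{Diag}\,X\|_F^2-\|\mathrm{Off}\,X\|_F^2$. This gives
$$\mathcal H(X)\ge\theta t^4(\omega^2-2/N)\|\mathrm{Off}\,X\|_F^2+\|\mathrm{Diag}\,X\|_F^2,$$
which is positive definite. ∎

## 4. Algorithm based on the hybrid trust region method

Theorem 1 excludes spurious minima, but it does not exclude escape to infinity. For exact data, $\hat F\to0$ along $C=\mathrm{diag}(t^{N-1},t^{-1}U)$ as $t\to\infty$, for any orthogonal $U$. We therefore use $\theta<1$.

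The method below combines exact Hessians with the hybrid idea of [1,11], in which a rejected trial step is followed by a cheaper search.

**Algorithm.** Choose an invertible $A_0$ and a tolerance $\delta\ge0$. Scale $A_0$ so that $\sum_k\|A_0M_kA_0^T\|_F^2=N$. Set $A=A_0$ and $\Delta=1/2$, and repeat:

1. Stop if $A$ is δ-stable.
2. Minimize $m(X)=4\langle\nabla,X\rangle+2\mathcal H(X)$ over $\|X\|_F\le\Delta$.
3. If $J_\theta(A)-J_\theta((I+X)A)\ge-m(X)/4$, set $A\leftarrow(I+X)A$ and $\Delta\leftarrow\min\{2\Delta,1/2\}$.
4. Otherwise halve $\Delta$, and replace $A$ by any invertible matrix of no greater cost, for example the result of a BFGS line search.

**Theorem 4.** *Let $0<\theta<1$, assume (7), and let $\kappa$ be the condition number of $A_0\tilde A$.*

*(a) If $\nu>0$ and $\delta=\nu/N$, the algorithm stops after $O(N^6\nu^{-3}\log^3(2\kappa))$ iterations. Its output satisfies (8).*

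*(b) If $\nu\le\varepsilon_\theta N^{-3/2}$ and $\delta=0$, it stops at, or converges quadratically to, a global minimizer. For $E=0$, this minimizer is separating.*

**Proof.** We use the standard counting argument [12]. Put $\Gamma=N\log(2\kappa)$. By (11), the initial scaling gives $\|A_0\tilde A\|\ge1/2$, and hence $|\det(A_0\tilde A)|\ge(2\kappa)^{-N}$. The initial cost is therefore at most $O(\Gamma)$.

By (23), the total possible decrease is $O(\Gamma)$, and $\|R\|=O(\Gamma)$ at every iterate. By (12), $|\mathcal H(X)|=O(\Gamma)\|X\|_F^2$, and the model error is $O(\Gamma)\|X\|_F^3$ for $\|X\|_F\le1/2$.

Let $\Delta_*=c\delta/\Gamma$, with $c>0$ a small constant. Suppose that $A$ is not δ-stable and $\Delta\le\Delta_*$. A gradient step or a negative-curvature step shows that $-m(X)\ge2\delta\Delta^2$. The model error is at most $\delta\Delta^2$, so the trial step is accepted.

Thus $\Delta\ge\Delta_*/2$ throughout, and each accepted step lowers the cost by at least $\delta\Delta_*^2/8$. There are $O(\Gamma^3/\delta^3)$ accepted steps. The number of rejections exceeds this number by at most $\log_2(1/\Delta_*)$. Theorem 2(a) completes the proof of (a).

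For (b), suppose that the algorithm does not stop. The same count produces δ′-stable iterates for every small $\delta'>0$. By compactness, some cluster point is 0-stable. By Theorem 2(b), it is a nondegenerate global minimizer, so the costs tend to the minimum.

Near this point, $\|X\|_F=O(\|\nabla\|_F)$ and $-m(X)\gtrsim\|X\|_F^2$. Sufficiently near it, all trial steps are therefore short and accepted. The minimizers are isolated, so the whole sequence converges. Eventually every step is a Newton step. ∎

## 5. Application to blind source separation

In BSS, the $M_k$ are covariance, lagged covariance or cumulant matrices of the observations. The entry $C_{ab}$ is the gain from source $b$ to output $a$. Thus (8) bounds the interference-to-signal ratio of every output.

We first consider the Gaussian test model. Here $Ns^2$ is the ratio of expected noise energy to expected signal energy in source coordinates.

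**Corollary 1.** *Before normalization, let the diagonal entries of the $D_k$ be independent $\mathcal N(0,1)$. Let the entries of the $E_k$ on and above the diagonal be independent $\mathcal N(0,s^2)$. For each $\theta\in(0,1]$ there is a constant $L$ such that, if*
$$K\ge LN\qquad\text{and}\qquad Ns^2\le1/L,$$
*then (7) holds with $\nu=O(s\sqrt N)$, with probability at least $1-3e^{-N}$. On this event, for every invertible mixing matrix, Theorem 1 applies if $\theta=1$ and $s=0$, and Theorems 2(a) and 4(a) apply if $\theta<1$.*

**Proof.** With probability at least $1-2e^{-N}$, the singular values of the $K\times N$ profile matrix lie within $3\sqrt N$ of $\sqrt K$ [13]. Hence $\|G-I\|=O(\sqrt{N/K})$.

For unit vectors $x,y,z$, the Gaussian variable $\sum_kz_kx^TE_ky$ has variance at most $2s^2$. Take $1/6$-nets of the three spheres, with at most $13^{K+2N}$ triples. A union bound gives $\|E\|=O(s\sqrt K)$ with probability at least $1-e^{-N}$. Normalizing the profiles divides this bound by at least $\sqrt K/2$. ∎

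For exact data, correlation between linearly independent profiles can be removed by recombining the matrices.

**Corollary 2.** *Let $E=0$ and let the profiles be linearly independent. Choose any invertible combination $M_0=\sum_kw_kM_k$, and put*
$$\Omega_{kl}=\operatorname{tr}(M_0^{-1}M_kM_0^{-1}M_l),\qquad T=(\Omega^+)^{1/2},\qquad M_l'=\sum_kT_{lk}M_k,$$
*where $\Omega^+$ is the pseudoinverse. The set $\{M_l'\}$ has $G=I$ and the same mixing matrix up to column scaling. Theorems 1, 2 and 4 therefore apply to it.*

**Proof.** Let $U$ have columns $d_a/\langle w,d_a\rangle$. By (1), $\Omega=UU^T$. Since $U$ has full column rank, $TU$ has orthonormal columns. The new profiles $Td_a$ are therefore nonzero and orthogonal. ∎

Unlike an error in whitening, an error in $T$ does not bias the solution. For exact data, the recombined set remains exactly diagonalizable by the same separating matrices. It is enough that its profiles satisfy (7).

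## 6. Conclusions

For weakly correlated profiles and exact real data, least-squares non-orthogonal JD with a determinant constraint has no spurious local minima, whatever the invertible mixing matrix. With a ridge term on the diagonal targets, all local minima remain approximate separators up to a noise level of optimal order. A hybrid trust region method with exact Hessians then finds one from any start.

We have not computed the constants $\varepsilon_\theta$, and we do not claim that the exponent $2/3$ in (8) is optimal. Assumption (7) forces $K\ge N$. Fewer matrices, strongly correlated profiles without recombination, and complex data are not covered.

## Appendix A. Derivation of (20)

Let $X=e_iw^T-we_i^T$. Along $e^{tX}A$, the determinant and $\sum_k\|Y_k\|_F^2$ are constant. Thus $J_\theta=\text{const}-\theta\sum_j|q_j(t)|^2$. Let $2h$ be the coefficient of $t^2$ in the last sum. Then
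$$-\theta h=\langle\nabla,X^2\rangle+\mathcal H(X)\ge-O(\delta)|w|^2.$$
Regarding $Y$ as a matrix with entries $y_{ij}\in\mathbb R^K$, we have
$$h=2\sum_j|(XY)_{jj}|^2+\sum_j\langle q_j,(XYX^T)_{jj}\rangle+\langle\Xi,X^2\rangle.$$
With $x=C^Tw$, the terms are given by
$$(XY)_{ii}=\mathcal M(x,c_i)-w_iq_i,$$
$$\sum_j\langle q_j,(XYX^T)_{jj}\rangle=\langle q_i,\mathcal M(x,x)\rangle-2w_i(\Xi w)_i+\sum_jw_j^2\langle q_i,q_j\rangle,$$
$$\langle\Xi,X^2\rangle=w_i\big((\Xi+\Xi^T)w\big)_i-|q_i|^2|w|^2-w^T\Xi w.$$
Discard the nonnegative terms $|(XY)_{jj}|^2$ with $j\ne i$, and use $\|\Xi-\Xi^T\|=O(\delta)$. This gives (20).

## References

[1] T.J. Zeng, Q.Y. Feng, Non-orthogonal joint diagonalization algorithm based on hybrid trust region method and its application to blind source separation, Neurocomputing 133 (2014) 280–294.

[2] B. Afsari, Simple LU and QR based non-orthogonal matrix joint diagonalization, Proc. ICA, 2006.

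[3] A. Souloumiac, Nonorthogonal joint diagonalization by combining Givens and hyperbolic rotations, IEEE Trans. Signal Process. 57 (2009).

[4] X.-L. Li, X.-D. Zhang, Nonorthogonal joint diagonalization free of degenerate solution, IEEE Trans. Signal Process. 55 (2007).

[5] J. Li, K. Usevich, P. Comon, Convergence of gradient-based block coordinate descent algorithms for nonorthogonal joint approximate diagonalization of matrices, SIAM J. Matrix Anal. Appl. 44 (2023).

[6] B. Afsari, Sensitivity analysis for the problem of matrix joint diagonalization, SIAM J. Matrix Anal. Appl. 30 (2008).

[7] H. He, D. Kressner, A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence, arXiv:2402.16557.

[8] R. Ge, F. Huang, C. Jin, Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, Proc. COLT, 2015.

[9] D. Jin, Local maxima of the entrywise ℓ₄ norm on the orthogonal group, arXiv:2607.12431.

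[10] H.B. Lawson, J. Simons, On stable currents and their application to global problems in real and complex geometry, Ann. of Math. 98 (1973).

[11] J. Nocedal, Y. Yuan, Combining trust region and line search techniques, in: Advances in Nonlinear Programming, Kluwer, 1998.

[12] C. Cartis, N.I.M. Gould, Ph.L. Toint, Complexity bounds for second-order optimality in unconstrained optimization, J. Complexity 28 (2012).

[13] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, Theorem II.13.
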